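\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Exact convergence exponents for distributed Frank-Wolfe with dual averaging on time-varying networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case rate of Shah's distributed Frank-Wolfe method with dual averaging and step size $2/(k+1)$, when the doubly stochastic weight matrices change with time but mix geometrically. The $\Oh(1/k)$ rate of a fixed network is lost. For smooth convex objectives the error is $\Oh(k^{-1/2})$, and a strongly convex problem on a triangle attains this order for infinitely many $k$. For least squares over a polytope in $\R^d$ the exact exponent is $2^d/(2^{d+1}-1)$, that is, $2/3,\,4/7,\,8/15,\dots$ The upper bound holds with an instance-dependent constant, and it is attained at all large $k=2^n$ by a mean estimation problem on a simplex. The examples use symmetric matrices arbitrarily close to exact averaging.
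\end{abstract}

\section{Introduction}
Suppose that $m$ agents wish to solve
\begin{equation}\label{prob}
f^*=\min_{x\in\Omega}\Big\{f(x):=\frac1m\sum_{i=1}^m f^i(x)\Big\},
\end{equation}
where $\Omega\subset\R^d$ is compact and convex, and the convex, $L$-smooth function $f^i$ is known only to agent $i$. Shah \cite[Algorithm 5]{shah} proposed a projection-free method for (\ref{prob}). Each agent keeps a weighted sum of past gradients, mixes it with those of its neighbours, and passes the result to a linear optimization (LO) oracle. No gradient tracking is used. Theorem 4 of \cite{shah} states an $\Oh(1/k)$ rate on a fixed network. Section 2.3 there suggests that the analysis carries over to time-varying graphs, under conditions that are left unspecified.

There is a good reason to expect such an extension. On any network that mixes geometrically, the agents' averaged gradients agree to within $\Oh(1/k)$, and the classical Frank-Wolfe (FW) method tolerates errors of that size \cite{jag}. We show that dual averaging does not, and we find exactly how much it loses. Throughout, let
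\begin{equation}\label{exps}
\theta_j=\frac{2^j}{2^{j+1}-1},\qquad a_j=2-2\theta_j,\qquad\text{so that}\quad a_0=0,\quad a_j=\frac{2}{3-a_{j-1}}<1.
\end{equation}

\textbf{Contributions :} All networks below are doubly stochastic and mix geometrically (Assumption 1). Constants may depend on the instance.
\begin{itemize}
\item For smooth convex objectives the error is $\Oh(k^{-1/2})$. It is $\Oh(1/k)$ if the sequence of weight matrices has bounded total variation (Theorem \ref{general}). A strongly convex problem in the plane, with six agents, attains the order $k^{-1/2}$ for infinitely many $k$ (Theorem \ref{lower}(b)).

\item For least squares over a polytope, with a design matrix of rank $r$, the error is $\Oh(k^{-\theta_r})$ (Theorem \ref{ls}). In every dimension $d$, the order $k^{-\theta_d}$ is attained at all large $k=2^n$ with $f^i(x)=\frac12\|x-b^i\|^2$ on a simplex (Theorem \ref{lower}(a)). This is our main result.

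\item The same exponents describe centralized FW with dual averaging when the LO oracle returns vertices with additive error $\Oh(1/k)$ (Corollary \ref{inexact}).
\end{itemize}
The lower bounds concern this algorithm with the parameters of \cite{shah}; they are not oracle lower bounds. Each uses one objective and one adversarial sequence of matrices fixed in advance, and neither relies on tie-breaking.

The exponents have a mechanical explanation. For least squares, the accumulated gradient moves like a particle in a piecewise linear potential. Disagreement between the agents can add a little energy whenever the minimizing vertex changes. A small, fast oscillation changes vertex often, so it gains energy quickly. On a suitable simplex it can hand this energy to a slower oscillation in the next coordinate and start again. Each dimension adds one stage to this cascade, and one step to the recursion (\ref{exps}).\\

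\textbf{Related Work :} For $m=1$ the method is the primal-dual averaging version of FW \cite{frank} due to Lan \cite{lan}; see also the heavy-ball method of \cite{li}. Its communication step comes from distributed dual averaging \cite{duc}. The $\Omega(1/k)$ lower bounds of \cite{jag,lan} apply to general LO-based methods, in a dimension that grows with $k$. An $\Oh(1/k)$ rate for heavy-ball FW with an inexact oracle is proved in \cite{tad}, with a tolerance that corresponds to $\Oh(1/k^2)$ in our normalization.

The decentralized FW method of \cite{wai} reaches $\Oh(1/k)$ by gradient tracking, and its analysis was extended to time-varying graphs in \cite{ved}. Without tracking, \cite{mok} obtains an $\Oh(k^{-1/2})$ error term for submodular maximization on a fixed network, using exponentially averaged gradients. A different effect of time variation, the loss of linear speedup for stochastic push-pull, is shown in \cite{wang}. We know of no earlier example in which the method of \cite{shah} is slower than $1/k$, and of no earlier appearance of the exponents $\theta_d$ for FW methods.

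Several of our tools are standard. Inequality (\ref{otb}) is a continuous-time form of anytime online-to-batch conversion \cite{cut}; see also \cite{dia}. The bounded-variation estimate uses the be-the-leader argument \cite{kal}. Viewing a first-order method as a damped Hamiltonian system is familiar from \cite{mad}, among others. The passage from continuous paths to iterates uses a theorem of B\'ar\'any and Grinberg \cite{bar}.

\section{Background}
This section describes the algorithm and embeds it in continuous time. We write $D$ for the diameter of $\Omega$. The letters $C,c$ denote positive constants that do not depend on time and may change from line to line.

\subsection{Distributed dual averaging}
At step $k$ the agents communicate through a matrix $Q_k=[q_{ij}(k)]$. Let $J=\mathbf{1}\mathbf{1}^T/m$. We use the spectral norm for weight matrices and the Frobenius norm for stacked $m\times d$ arrays.\\

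\noindent\textbf{Assumption 1:} Each $Q_k$ is doubly stochastic, and there are $C_0$ and $\rho\in(0,1)$ such that $\|Q_k\cdots Q_l-J\|\le C_0\rho^{k-l+1}$ for all $k\ge l\ge1$.\\

This covers a fixed irreducible aperiodic doubly stochastic matrix, as well as the usual uniformly connected time-varying networks \cite{ned}. The parameters in \cite[Theorem 4]{shah} are $\alpha_k=2/(k+1)$ and gradient weights proportional to $k$. Put $B_k=k(k+1)/2$. Algorithm 1 is written in terms of $S^i_k=B_kg^i_k$, where $g^i_k$ is the averaged gradient of \cite{shah}.

\begin{algorithm}[H]
\textbf{Initialize :} any $x^i_0,w^i_0\in\Omega$, and $S^i_0=0$.

\textbf{For} $k=1,2,\dots$, each agent $i$ computes:
\begin{enumerate}
\item $z^i_{k-1}=(1-\alpha_k)x^i_{k-1}+\alpha_kw^i_{k-1}$,
\item $S^i_k=\sum_j q_{ij}(k)\big(S^j_{k-1}+k\nabla f^j(z^j_{k-1})\big)$,
\item $w^i_k\in\operatorname{argmin}_{w\in\Omega}\ip{S^i_k}{w}$,
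\item $x^i_k=(1-\alpha_k)\sum_jq_{ij}(k)x^j_{k-1}+\alpha_kw^i_k$.
\end{enumerate}
\caption{Distributed Frank-Wolfe with dual averaging}
\end{algorithm}

A bar denotes an average over the agents. Let $G_k$ have rows $\nabla f^i(z^i_{k-1})$, and let $E_k$ have rows $S^i_k-\bar S_k$. Double stochasticity gives
\begin{equation}\label{basic}
B_k\bar x_k=\sum_{l=1}^k l\,\bar w_l,\qquad \bar S_k=\sum_{l=1}^k l\,\bar G_l,\qquad E_k=(Q_k-J)(E_{k-1}+kG_k).
\end{equation}

\subsection{Continuous time}
Let $H(y)=\min_{w\in\Omega}\ip{y}{w}$, and call $\sigma_u(y)=\ip{y}{u}-H(y)$ the \emph{gap} of $u\in\Omega$ at $y$. It is nonnegative, convex and $D$-Lipschitz in $y$. The interval $\T_k=(B_{k-1},B_k]$ has length $k$, and $k/2\le\sqrt t\le k$ on it when $k\ge2$. Set $w(t)=\bar w_k$ on $\T_k$ and
\[
x(t)=\frac1t\int_0^t w,\qquad y(t)=\int_0^t\nabla f(x(\cdot)),\qquad R(t)=\int_0^t\ip{y'}{w}-H(y(t)).
\]
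Then $x(B_k)=\bar x_k$ and $\|x'(t)\|\le D/t$.

\begin{lem}\label{interp}
Under Assumption 1, for all $i$ and $t\in\T_k$,
\begin{gather}
\|x^i_k-x(t)\|+\|z^i_{k-1}-x(t)\|\le C/k,\label{cons}\\
\|E_k\|+\|S^i_k-y(t)\|\le Ck,\label{dual}\\
t\,\big(f(x(t))-f^*\big)\le R(t).\label{otb}
\end{gather}
The constant in (\ref{cons}) depends only on $m,D,C_0,\rho$.
\end{lem}
\begin{proof}
Unrolling Step 4 gives $\|x^i_k-\bar x_k\|\le C\sum_{l\le k}\rho^{k-l}\alpha_l\le C/k$. Together with Step 1 and $\|x'\|\le D/t$, this proves (\ref{cons}). Smoothness then gives $\|\bar G_k-y'(t)\|\le C/k$ on $\T_k$, so
\begin{equation}\label{incr}
\bar S_k-\bar S_{k-1}=y(B_k)-y(B_{k-1})+\Oh(1).
\end{equation}
Unrolling (\ref{basic}) gives $\|E_k\|\le Ck$. Summing (\ref{incr}) and using that $y'$ is bounded gives the rest of (\ref{dual}). Finally, for a minimizer $x^*$, convexity gives
\[
\frac{d}{dt}\big[t(f(x)-f^*)\big]=f(x)-f^*+\ip{\nabla f(x)}{w-x}\le\ip{y'}{w-x^*}.
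\]
Integrate and use $H(y)\le\ip{y}{x^*}$.
\end{proof}
By (\ref{dual}), for $t\in\T_k$ with $t\ge1$,
\begin{equation}\label{near}
\text{every minimizer of }\ip{S^i_k}{\cdot}\text{ over }\Omega\text{ has gap at most }C\sqrt t\text{ at }y(t).
\end{equation}

\subsection{Rescaling}
We work on \emph{blocks} $[\tau,\sqrt e\,\tau]$. Given a scale $\delta>0$, introduce a new time $s\in[0,T]$ by
\begin{equation}\label{scale}
T=\tfrac12\sqrt{\tau/\delta},\qquad \gamma(s)=e^{s/(2T)},\qquad t=\tau\gamma(s),\qquad \tilde y=y/\delta,\qquad \xi=2T\gamma x.
\end{equation}
With dots for derivatives in $s$, the equations $(tx)'=w$ and $y'=\nabla f(x)$ become
\begin{equation}\label{scaled}
\dot\xi=\gamma w,\qquad \dot{\tilde y}=2T\gamma\,\nabla f(x).
\end{equation}
For $f=\frac12\|\cdot\|^2$ this reads $\ddot{\tilde y}=\gamma w$. We drop the tilde when working in the time $s$.

A \emph{gain} on a compact interval $I$ is a $(1/|I|)$-Lipschitz function $\gamma:I\to[1,2]$. The function in (\ref{scale}) is a gain. Restrictions and time reversals of gains are gains. A \emph{path} is a solution of $\ddot y=\gamma w$ with a bounded measurable control $w$. Its \emph{state} is $(y,\dot y)$, and the state $(0,0)$ is called \emph{rest}.

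\section{The convergence rates}

\subsection{Smooth convex objectives}
\begin{thm}\label{general}
Let $\nu_k=\sum_{l=2}^k\|Q_l-Q_{l-1}\|$. Under Assumption 1, Algorithm 1 satisfies
\[
f(\bar x_k)-f^*\le C\min\Big\{\frac1{\sqrt k},\ \frac{1+\nu_k}{k}\Big\}.
\]
\end{thm}
\begin{proof}
Fix a block with $\tau\ge1$ and let $h=\tau^{3/4}/2$. For $t$ in the block, (\ref{near}) and the inequality $H(y(t-h))\le\ip{y(t-h)}{w(t)}$ give
\[
\ip{y(t)-y(t-h)}{w(t)}\le H(y(t))-H(y(t-h))+C\sqrt\tau.
\]
The quotient $(y(t)-y(t-h))/h$ is within $Ch/\tau$ of $y'(t)$, and $H\circ y$ is Lipschitz. Dividing by $h$ and integrating over the block, we obtain
\[
R(\sqrt e\,\tau)-R(\tau)\le C(h+\tau^{3/2}/h)\le C\tau^{3/4}.
\]
A geometric sum gives $R(t)\le Ct^{3/4}$ for $t\ge1$. The first bound follows from (\ref{otb}) at $t=B_k$.

For the second bound, let $F_k=E_k-E_{k-1}$. By (\ref{basic}), for $k\ge2$,
\[
F_k=(Q_k-J)\big(F_{k-1}+kG_k-(k-1)G_{k-1}\big)+(Q_k-Q_{k-1})\big(E_{k-2}+(k-1)G_{k-1}\big).
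\]
By (\ref{cons}), $\|kG_k-(k-1)G_{k-1}\|\le C$. Hence Assumption 1 and (\ref{dual}) imply $\sum_{l\le k}\|F_l\|\le Ck(1+\nu_k)$. Step 3 gives
\[
\ip{S^i_l-S^i_{l-1}}{w^i_l}\le H(S^i_l)-H(S^i_{l-1}),
\]
and (\ref{incr}) gives $S^i_l-S^i_{l-1}=y(B_l)-y(B_{l-1})+\Oh(1+\|F_l\|)$. Sum over $l\le k$, average over $i$ and use (\ref{dual}). The result is $R(B_k)\le Ck(1+\nu_k)$, and (\ref{otb}) finishes the proof.
\end{proof}

\begin{rem}
The case $\nu_k=0$ is the statement of \cite[Theorem 4]{shah}. We have proved it afresh because the recursion for the accumulated linear model in that proof omits a factor $Q$ in front of the previous model.
\end{rem}

\subsection{Least squares over a polytope}
\begin{thm}\label{ls}
Let $\Omega$ be a polytope and let $f(x)=\frac12\|Ax-b\|^2$ up to an additive constant, where $A$ has rank $r$. Under Assumption 1, Algorithm 1 satisfies $f(\bar x_k)-f^*\le Ck^{-\theta_r}$.
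\end{thm}

The proof rests on an estimate for paths. For a finite set $\U$, define $H$ and the gaps with respect to $\conv\U$. Given $M$, call $u\in\U$ \emph{active} at $y$ if $\sigma_u(y)\le M$. A path is \emph{admissible} if $w(s)$ is a convex combination of points active at $y(s)$, for almost every $s$. Its regret on an interval is
\[
R[s_1,s_2]=\int_{s_1}^{s_2}\ip{\dot y}{w}\,ds-H(y(s_2))+H(y(s_1)).
\]
Regret is additive over adjacent intervals.

\begin{lem}\label{upper}
Let $\U$ have affine dimension at most $j$. There is $C=C(\U,M)$ such that every admissible path with a nondecreasing gain on an interval of length $T$ has regret at most $C(1+T)^{a_j}$. If $j=0$, the regret is zero.
\end{lem}
\begin{proof}
The case $j=0$ is immediate. Let $\U$ have affine dimension $j\ge1$, assume the lemma in lower dimensions, and put $a=a_{j-1}$. Orthogonal projection onto the direction space of the affine hull of $\U$ preserves the equation, the gaps and the regret. So we may assume that $\U$ affinely spans $\R^j$. Note that $\|\ddot y\|\le C$.\\

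\noindent\textit{Claim 1 :} An interval of length at most $2$ has regret at most $C$.

Let $y_{\rm lin}$ be the affine function tangent to $y$ at the left endpoint. Both $y-y_{\rm lin}$ and its derivative are bounded by $C$. Replacing $y$ by $y_{\rm lin}$ therefore changes the regret by at most $C$, and changes the threshold $M$ to some constant $M'$. The functions $\psi_u=\sigma_u\circ y_{\rm lin}$ are convex and nonnegative, and almost everywhere
\[
\ip{\dot y_{\rm lin}}{w}-\frac{d}{ds}H(y_{\rm lin})\le\sum_{u\in\U}|\dot\psi_u|\,\mathbf 1\{\psi_u\le M'\}.
\]
Each summand has integral at most $2M'$, which proves the claim.\\

Call an interval \emph{flat} if the points that are active at some time in it do not affinely span $\R^j$. On such an interval we may replace $\U$ by those points without changing $H$ along the path. There are finitely many subsets of $\U$. So by induction a flat interval of length $\ell$ has regret at most $C(1+\ell)^a$, and regret zero if $j=1$.

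There is $c_0>0$ such that $\max_{u,u'\in\U'}\ip{y}{u-u'}\ge c_0\|y\|$ for all $y$ and all affinely spanning $\U'\subset\U$. A point that is active somewhere within distance $\epsilon\|y_0\|$ of $y_0$ has gap at most $M+C\epsilon\|y_0\|$ at $y_0$. Thus there are $\epsilon\in(0,1)$ and $K\ge1$ such that
\begin{equation}\label{flat}
\text{an interval is flat if }\|y-y_0\|\le\epsilon\|y_0\|\text{ on it, for some }y_0\text{ with }\|y_0\|\ge K.
\end{equation}

\noindent\textit{Claim 2 :} There is $c_1>0$ with the following property. Let $v\ge4K$, and let an interval of length at most $c_1v$ start in a state with $\|y\|\ge v^2$ or $\|\dot y\|\ge v$. Then its regret is at most $Cv^a$.

Choose $c_1\le\epsilon/2$ so that $\dot y$ changes by at most $v/2$ on the interval. Let $V$ be the initial speed. If $V<v$, then initially $\|y\|\ge v^2$, and the displacement is at most $2c_1v^2$. The interval is flat by (\ref{flat}), and the bound follows.

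If $V\ge v$, then $\frac V2|s-s'|\le\|y(s)-y(s')\|\le\frac{3V}2|s-s'|$ on the interval. Let $s_*$ minimize $\|y\|$ there. Then
\[
\|y(s)\|\ge\tfrac12\|y(s)-y(s_*)\|\ge\tfrac V4|s-s_*|.
\]
Claim 1 handles the part with $|s-s_*|\le1$. Cut the remainder at the distances $\ell_n=(1+\epsilon/6)^n$ from $s_*$, for $n\ge0$. On the piece between $\ell_n$ and $\ell_{n+1}$ we have $\|y\|\ge V\ell_n/4\ge K$, and the displacement is at most $\epsilon V\ell_n/4$. Each piece is therefore flat. The pieces contribute zero if $j=1$. If $j\ge2$, then $a>0$ and they contribute at most $C\sum_{\ell_n\le c_1v}\ell_n^a\le Cv^a$. This proves the claim.\\

By Claim 1 we may assume that $T$ is large. Put $v=T^{1/(3-a)}$, so that $4K\le v\le T$. Let $R^*\in[0,\infty)$ be the supremum of the regret over all subintervals. Fix a subinterval, and let $s_1\le s_2$ be the first and last times in it at which $\|y\|\le v^2$ and $\|\dot y\|\le v$. The part outside $[s_1,s_2]$, or the whole subinterval if there are no such times, splits into at most $CT/v$ intervals covered by Claim 2. Its regret is at most $CTv^{a-1}=Cv^2$.

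On $[s_1,s_2]$ we use the energy $\En=\|\dot y\|^2/(2\gamma)-H(y)$. Differentiation gives
\begin{equation}\label{energy}
R[s_1,s]=\En(s)-\En(s_1)+\int_{s_1}^s\frac{\dot\gamma}{2\gamma^2}\|\dot y\|^2.
\end{equation}
We have $|\En(s_1)|,|\En(s_2)|\le Cv^2$. As $\dot\gamma\ge0$, it follows that $\En\le Cv^2+R^*$ on $[s_1,s_2]$. Since $\ip{y}{w}\ge H(y)$,
\[
\frac{d}{ds}\ip{y}{\dot y}=\|\dot y\|^2+\gamma\ip{y}{w}\ge\tfrac32\|\dot y\|^2-\gamma\En .
\]
Hence $\frac32\int_{s_1}^{s_2}\|\dot y\|^2\le2v^3+2T(Cv^2+R^*)$. Insert this in (\ref{energy}), using $\dot\gamma/(2\gamma^2)\le1/(2T)$, to get $R[s_1,s_2]\le Cv^2+\frac23R^*$.

Taking the supremum over subintervals gives $R^*\le Cv^2+\frac23R^*$. Thus $R^*\le Cv^2=CT^{a_j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ls}]
Let $\U$ be the image of the vertices of $\Omega$ under $u\mapsto Au-b$. Its affine dimension is at most $r$. Put $\hat w=Aw-b$ and $\hat y(t)=\int_0^t(Ax(\cdot)-b)$. Then $y=A^T\hat y$ and $(t\hat y')'=\hat w$. The gaps and $R(t)$ are unchanged when computed from $\hat y,\hat w,\U$.

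Rescale a block with $\tau\ge1$ by (\ref{scale}), taking $\delta=\sqrt\tau$. Each $w^i_k$ is a convex combination of vertices that minimize $\ip{S^i_k}{\cdot}$. So by (\ref{near}) the path $\hat y/\delta$ is admissible, with $M$ independent of $\tau$. Lemma \ref{upper} gives
\[
R(\sqrt e\,\tau)-R(\tau)\le C\delta(1+T)^{a_r}\le C\tau^{1/2+a_r/4}.
\]
A geometric sum and (\ref{otb}) give $f(\bar x_k)-f^*\le CB_k^{-1/2+a_r/4}\le Ck^{-\theta_r}$.
\end{proof}

\subsection{Matching lower bounds}
\begin{thm}\label{lower}
Let $\epsilon_0>0$. In each case below there is a sequence $(Q_k)$, drawn from a finite set of symmetric doubly stochastic matrices with positive entries and $\|Q_k-J\|\le\epsilon_0$, such that the stated bound holds for every initialization of Algorithm 1. Every minimizer in Step 3 is unique.
\begin{enumerate}
\item[(a)] For every $d\ge1$ there are a simplex $\Omega\subset\R^d$ and $m=3d$ points $b^i\in\R^d$ such that, with $f^i(x)=\frac12\|x-b^i\|^2$,
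\[
f(\bar x_k)-f^*\ge c\,k^{-\theta_d}\qquad\text{for all sufficiently large }k=2^n.
\]
\item[(b)] There are a triangle $\Omega\subset\R^2$ and six $\frac12$-strongly convex, $\frac32$-smooth functions $f^i$ such that
\[
f(\bar x_k)-f^*\ge c\,k^{-1/2}\qquad\text{for infinitely many }k.
\]
\end{enumerate}
\end{thm}
The matrices we construct have $\|Q_k-J\|\le1/2$, so they satisfy Assumption 1. We first build paths that gain energy as fast as possible. We then show that a network can make the algorithm follow them.

\paragraph{The simplices.} Let $\Omega_0=\{0\}$ and
\[
\Omega_j=\conv\big(\{e_j\}\cup(\Omega_{j-1}-e_j)\big)\subset\R^j .
\]
This is a simplex with apex $e_j$ and base $\Omega_{j-1}-e_j$. It contains $0$ and $\pm e_j$. Write $H_j$ for its function $H$, and split $y=(y^-,Y)\in\R^{j-1}\times\R$. The value of $\ip{y}{\cdot}$ at the apex minus its minimum on the base is
\[
\Delta=2Y-H_{j-1}(y^-)\ge2Y.
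\]
If $y^-=he_{j-1}$, then $\Delta=2Y+|h|$. For $j=1$ we read $e_0=0$ and $h=0$.

A point $w\in\Omega_j$ is \emph{$M$-playable at $y$} if one of the following holds:
\begin{enumerate}
\item[(P1)] $w$ is a vertex, and every other vertex has gap at least $1$ at $y$;
\item[(P2)] the barycentric coordinates of $w$ are at most $2/3$, and they vanish at all vertices with gap greater than $M$.
\end{enumerate}
A path is $M$-playable if $w(s)$ is $M$-playable at $y(s)$ for almost every $s$. Directly from the definitions, the following moves are $M$-playable for $j\ge1$:
\begin{enumerate}
\item[(A)] $w=e_j$, if $\Delta\le-1$;
\item[(B)] $w=w^--e_j$, if $\Delta\ge1$ and $w^-\in\Omega_{j-1}$ is $M$-playable at $y^-$;
\item[(C)] $w=\frac12e_j+\frac12(w^--e_j)=\frac12w^-$, if $|\Delta|\le M$ and $w^-$ minimizes $\ip{y^-}{\cdot}$ on $\Omega_{j-1}$;
\item[(D)] $w=\lambda e_j$ with $|\lambda|\le1/3$, if $\|y\|\operatorname{diam}\Omega_j\le M$.
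\end{enumerate}
In particular, a path may stay at rest.

\begin{lem}\label{steer}
For each $j\ge1$ there are $c_j\in(0,1]$ and $M_j$ with the following property. Let $\gamma$ be a gain on an interval $I$ of length $T\ge1$, and let $|p|+q^2\le c_jT^{a_j}$. Then there is an $M_j$-playable path on $I$ from the state $(pe_j,qe_j)$ to rest, and another from rest to that state.
\end{lem}
\begin{proof}
By time reversal it suffices to reach rest, and it is enough to do so in time at most $T$. Extend $\gamma$ as a constant to the right of $I$. We use induction on $j$, put $a=a_{j-1}$, and take $M_j$ to be a sufficiently large constant. The energy of the last coordinate is $\En=\frac12\dot Y^2+\gamma|Y|$. It satisfies
\begin{equation}\label{work}
\dot\En=\gamma\dot Y(w_j+\sgn Y)+\dot\gamma|Y|,
\end{equation}
where $w_j$ is the last coordinate of $w$. Call a state $(v^2e_j,0)$ with $v>0$ a \emph{top of size $v$}.\\

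\noindent\textit{Claim :} There are $v_0\ge1$ and $c'>0$ such that, from a top of size $v\in[v_0,c'T^{1/(3-a)}]$, a playable path reaches another top in time at most $Cv$ and lowers $\En$ by at least $c'v^a$.\\

\noindent\textit{The claim implies the lemma.} This part uses only $0\le a\le1$ and $a_j=2/(3-a)$. Put $E=|p|+q^2$. Move (D) permits any acceleration $|\ddot Y|\le1/3$. It brings the state to rest in time $C\sqrt E$, with $|Y|\le CE$ throughout. This handles all $E$ below any fixed constant, once $M_j$ is large and $c_j$ is small.

For larger $E$, start with the following \emph{idle rule}. Keep $y^-$ at rest, and take $w=-e_j$ for $Y>1$, $w=0$ for $|Y|\le1$, and $w=e_j$ for $Y<-1$. These are moves (B), (D) and (A). Under this rule $d(\dot Y^2/2)=-\gamma\,d(|Y|-1)_+$. Since $1\le\gamma\le2$, the path reaches a top of size comparable to $\sqrt E$ after at most two monotone stretches, in time $C\sqrt E$.

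Now apply the claim repeatedly until the size is below $v_0$, and finish with move (D). The energy $\gamma v^2$ decreases from top to top, so all sizes are at most $V=C\sqrt E$. For small $c_j$ they stay below $c'T^{1/(3-a)}$. Each application removes at least $cV^{a-1}$ energy per unit of its duration. The total time is therefore at most
\[
C(V+V^{3-a})\le C\big(c_j^{1/2}+c_j^{(3-a)/2}\big)T,
\]
which is at most $T$ for small $c_j$.\\

\noindent\textit{Proof of the claim.} If $j\ge2$, put $\kappa=c_{j-1}/40$ and $\eta=\kappa v^{a-1}$. If $j=1$, put $\kappa=1$ and $\eta=0$, and ignore all instructions about $y^-$. We take $v_0$ large in terms of $\kappa$ and $j$. We take $c'$ small, so that each phase below is shorter than $T$ and $\gamma$ is a gain on it.
\begin{enumerate}
\item \emph{Fall.} Use $w_j=-1$ until $Y=1$. This takes a time in $[v/2,2v]$ and ends with $|\dot Y|\in[v,2v]$. During this phase, use the induction hypothesis to steer $y^-$ from rest to $(0,\eta e_{j-1})$. This is possible because $\eta^2\le c_{j-1}$. Since $\Delta\ge2Y\ge2$, move (B) applies.

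\item \emph{Cross.} Use $w=0$ until $Y=-1$, which takes time at most $2/v$. Here $y^-=he_{j-1}$, with $\dot h=\eta$ and $0\le h\le1$. Move (D) applies, and at the end $\Delta\le-1$.

\item \emph{Turn.} Use $w=e_j$, so that still $\dot h=\eta$. After a time in $[v/2,2v]$, $Y$ reaches its minimum, at a depth in $[v^2/4,2v^2]$ below $-1$. At that moment $\Delta=2Y+h<-6$. Continue until $\Delta$ has risen to $-6$. As $\Delta$ is convex in time, $\Delta\le-1$ throughout, and move (A) applies. The phase ends before $Y$ returns to $-1$, and so within time $5v$ of the end of the fall. The final values satisfy
\[
h=h_*\in[\eta v/2,\,5\eta v],\qquad Y=-3-h_*/2,\qquad \dot Y\in[v/2,\,3v].
\]
The lower bound on $\dot Y$ follows from $\frac12\dot Y^2\ge v^2/4-2-h_*/2\ge v^2/8$.

\item \emph{Coast.} Use $w=-e_{j-1}/2$ until $\Delta=1$. During one unit of time under this control, $|\dot h|\le2$. If $j\ge2$, then $a>0$ and $h_*>2$, so $h$ stays positive. Thus $\dot\Delta\ge v-2$, and the phase ends within that unit of time. Move (C) applies with $w^-=-e_{j-1}$. Throughout this phase $Y\le1/2$.

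\item \emph{Rise.} Use $w_j=-1$ until $\dot Y=0$, which takes a time in $[v/4,3v]$. During this phase, steer $y^-$ to rest. For $j\ge2$ the induction hypothesis allows this, because initially
\[
h+\dot h^2\le5\kappa v^a+6\le c_{j-1}(v/4)^a.
\]
To use move (B), we check that $\Delta\ge1$. In the first unit of time, $\dot Y\ge v/4$ and $\|\dot y^-\|\le C$, so $\Delta$ increases from $1$. Afterwards $Y\ge v/4-3-h_*/2\ge1$, since $a<1$, and so $\Delta\ge2$.
\end{enumerate}
The path ends at a top after time at most $Cv$, and $|Y|\le Cv^2$ throughout. The last term of (\ref{work}) therefore contributes at most $Cv^3/T$.

The first term of (\ref{work}) vanishes in phases 1 and 3. In phase 2 its integral is $\int\gamma\,d|Y|\le1$. In phases 4 and 5, $Y$ increases and $w_j\le0$. The part with $Y<0$ contributes at most $-3-h_*/2$. The part with $Y>0$ contributes only in phase 4, and at most $1$. In total, $\En$ changes by at most
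\[
-1-h_*/2+Cv^3/T\le-\kappa v^a/4+Cv^3/T.
\]
For small $c'$ and $v\le c'T^{1/(3-a)}$, this is at most $-c'v^a$.
\end{proof}

For a non-quadratic objective, one fast coordinate can act on the slow one many times between consecutive tops. This raises the exponent $a_2$ to $1$.

\begin{lem}\label{ripple}
There is an even $C^2$ function $\varphi:\R^2\to\R$, with $\|\nabla\varphi\|\le1$, $\|\nabla^2\varphi\|\le1/2$ and $\varphi(\mu)=0$ unless $1\le|\mu_1|\le5$, with the following property. For the system
\begin{equation}\label{rip}
\dot\xi=\gamma w,\qquad\dot y=\xi+\gamma\nabla\varphi(\xi/\gamma),
\end{equation}
with state $(y,\xi)$, the conclusion of Lemma \ref{steer} for $j=2$ holds whenever $|p|+q^2\le cT$, for suitable constants $c$ and $M$. Moreover, $|\xi_1|\le4$ along the paths.
\end{lem}
\begin{proof}
Let $\chi\ge0$ be smooth and even, supported in $1\le|\mu_1|\le5$, and equal to $1$ on $[2,4]$. Put $\varphi(\mu)=\kappa\chi(\mu_1)\cos(\mu_2/200)$, with $\kappa>0$ small enough for the derivative bounds. Since $\nabla\varphi$ is odd, (\ref{rip}) is preserved by reversing time and the sign of $\xi$. When $|\xi_1|\le1$, it reduces to $\ddot y=\gamma w$. So it suffices to prove the claim in Lemma \ref{steer} with $a=1$ and $\En=\frac12\xi_2^2+\gamma|Y|$. We now have
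\[
\dot\En=\gamma\xi_2(w_2+\sgn Y)+\dot\gamma|Y|+\gamma^2\sgn(Y)\,\partial_2\varphi(\xi/\gamma).
\]

A \emph{kick} is the following manoeuvre, started from $y_1=\xi_1=0$ and performed with $|\dot\xi_1|\le1/3$. Raise $\xi_1$ to $4$, hold it there for one unit of time, and lower it to $0$. This takes $25$ units of time, during which $|y_1|\le150$. Then return to $y_1=\xi_1=0$, keeping $|\xi_1|\le1$. A kick lasts at most $200$ units. When $Y\ge1$ and $w_2=-1$, it is playable by move (B) in $\Omega_2$ and move (D) in $\Omega_1$.

Start at a top of size $v$, with $v_0\le v\le c'\sqrt T$, and use $w_2=-1$ for time $v/4$. With or without kicks, $|\xi_2|\le v/2$ and $|\dot Y|\le v$, so $|Y-v^2|\le v^2/4$. The variable $\mu_2=\xi_2/\gamma$ satisfies $\dot\mu_2\in[-3/2,-1/2]$. Hence this period contains at least $cv$ disjoint intervals of length $200$ on which $\sin(\mu_2/200)\ge1/2$. Perform a kick in each. During a kick, $\partial_2\varphi\le0$, and $\partial_2\varphi\le-\kappa/400$ while $\xi_1=4$. The last term of $\dot\En$ thus has integral at most $-cv$.

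Now follow the idle rule to the next top, which takes time at most $Cv$. The first term of $\dot\En$ contributes at most $2$, from the two crossings of $|Y|\le1$. The second contributes at most $Cv^3/T$ overall. For large $v_0$ and small $c'$, the total change is at most $-c'v$.
\end{proof}

\paragraph{From paths to networks.} We use the following theorem of B\'ar\'any and Grinberg \cite{bar}. If $Z_1,\dots,Z_n$ are subsets of the unit ball of a norm on $\R^d$ and $0\in\conv Z_l$ for each $l$, then there are $z_l\in Z_l$ with $\|z_1+\dots+z_l\|\le2d$ for all $l\le n$.

\begin{lem}\label{realize}
Let $\Omega=\Omega_d$ and $m=3d$. There is $\Lambda>0$, depending only on $d$, with the following property. Let $f$ be convex and $2$-smooth with $\nabla f(0)=0$. Let $w^\circ:(0,\infty)\to\Omega$ be measurable, and put $x^\circ(t)=t^{-1}\int_0^tw^\circ$. Suppose that functions $y^\circ,\delta$ and a constant $M$ satisfy:
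\begin{enumerate}
\item[(i)] $\|y^\circ(t)-\int_0^t\nabla f(x^\circ(\cdot))\|\le1$ for all $t$;
\item[(ii)] $\Lambda k/3\le\delta(t)\le\Lambda k$ on $\T_k$, and $w^\circ(t)$ is $M$-playable at $y^\circ(t)/\delta(t)$ for almost every $t$.
\end{enumerate}
Then, for every $\epsilon_0>0$, there are $b^i$ with $\sum_ib^i=0$ and matrices as in Theorem \ref{lower} for which Algorithm 1, with $f^i=f-\ip{b^i}{\cdot}$ and any initialization, has unique minimizers in Step 3 and satisfies
\[
\|\bar x_k-x^\circ(B_k)\|\le16dD/k.
\]
\end{lem}
\begin{proof}
\textit{Rounding.} Let $\W_k$ be the set of points of the form $u$ or $(2u+u')/3$, with $u\ne u'$ vertices, that are $M$-playable at $y^\circ(t)/\delta(t)$ for some $t\in\T_k$. The extreme probability vectors with entries at most $2/3$ have nonzero entries $2/3$ and $1/3$. Hence $w^\circ(t)\in\conv\W_k$ almost everywhere on $\T_k$, and the mean $m_k$ of $w^\circ$ over $\T_k$ lies in $\conv\W_k$. Apply the B\'ar\'any-Grinberg theorem to the sets $k(\W_k-m_k)$, separately on each range $2^n\le k<2^{n+1}$. We obtain $\omega_k\in\W_k$ with
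\begin{equation}\label{round}
\Big\|\sum_{l\le k}l\,\omega_l-B_kx^\circ(B_k)\Big\|\le8dDk.
\end{equation}
By (\ref{basic}), it remains to arrange that $\bar w_k=\omega_k$ for all $k\ge1$.

\textit{The network.} Let $\zeta\in\R^m$ have $2d$ entries equal to $-1$ and $d$ entries equal to $2$. Since $m-2\ge d$, there is an $m\times d$ matrix $P$ with orthonormal columns orthogonal to $\mathbf 1$ and $\zeta$. Let $b^i$ be the rows of $-\beta P$, with $\beta\ge1$ chosen below.

If $\omega_k$ is a vertex, take $Q_k=J$. If $\omega_k=(2u+u')/3$, let $g$ be the gradient of the affine function that equals $1$ at $u$, $-1$ at $u'$ and $0$ at the other vertices, and take
\[
Q_k=J+\epsilon N,\qquad N=\zeta(Pg)^T+(Pg)\zeta^T.
\]
Then $N\mathbf 1=0$ and $NP=\zeta g^T$. There are finitely many such $N$. We require $0<\epsilon\le1$ and $\epsilon\|N\|\le\min\{\epsilon_0,1/(2m)\}$ for all of them. The matrices then have the properties listed in Theorem \ref{lower}, and Assumption 1 holds with $C_0=1$ and $\rho=1/2$.

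\textit{Induction.} Suppose that $\bar w_l=\omega_l$ for $1\le l<k$. By (\ref{cons}), (\ref{round}) and $\|(x^\circ)'\|\le D/t$, we have $\|z^i_{l-1}-x^\circ(t)\|\le C/l$ for $t\in\T_l$ and $l\le k$. The vectors $b^i$ cancel in $\bar S_k$. So (i) gives
\begin{equation}\label{track}
\|\bar S_k-y^\circ(t)\|\le C_1k\qquad(t\in\T_k),
\end{equation}
where $C_1$ depends only on $d$. Set $\Lambda=4C_1D$, and pick $t\in\T_k$ at which $\omega_k$ is playable.

If $\omega_k=u$ is a vertex, then $S^i_k=\bar S_k$ for all $i$. Every other vertex has gap at least $\Lambda k/3>C_1Dk$ at $y^\circ(t)$. By (\ref{track}), $u$ is the unique minimizer for every agent.

Now let $\omega_k=(2u+u')/3$. We have $G_l=\beta P+\Oh(1)$ for every $l$, so (\ref{basic}) gives $\|E_{k-1}\|\le C\epsilon\beta k$. One more application of (\ref{basic}) gives
\[
\|E_k-\epsilon\beta k\,\zeta g^T\|\le C_2(1+\epsilon^2\beta)k,
\]
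where $C_2$ depends only on $d$. Both $u$ and $u'$ have gap at most $M\Lambda k$ at $y^\circ(t)$. For an agent with $\zeta_i=-1$ and any vertex $u''\ne u$, it follows that
\[
\ip{S^i_k}{u''-u}\ge k\big(\epsilon\beta-M\Lambda-D(C_1+C_2+C_2\epsilon^2\beta)\big).
\]
For an agent with $\zeta_i=2$, the same bound holds with $u'$ in place of $u$. Choose $\epsilon$ so that also $C_2D\epsilon\le1/2$, and then choose $\beta$ so large that the right side is positive. Two thirds of the agents then have the unique minimizer $u$, and the others have the unique minimizer $u'$. Hence $\bar w_k=\omega_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For a large integer $K$, consider the block with $\tau=e^{-1/4}B_K$ and $\delta=\Lambda\sqrt\tau$. In (\ref{scale}), $T$ has order $\sqrt K$, and $t=B_K$ corresponds to $s=T/2$. If $\T_k$ meets the block, then $k/3\le\sqrt\tau\le k$. Blocks belonging to different large powers of two are disjoint.

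(a) Let $f=\frac12\|\cdot\|^2$ and use the blocks of all large $K=2^n$. In each block, apply Lemma \ref{steer} on $[0,T/2]$ to steer from rest to $(0,qe_d)$, where $q^2=c_d(T/2)^{a_d}$. On $[T/2,T]$, steer back to rest. Undo (\ref{scale}) to define $w^\circ,x^\circ,y^\circ$ on the blocks. Outside the blocks set all three to zero, and set $\delta(t)=\Lambda k$ for $t\in\T_k$.

Each block begins and ends at rest. So $tx^\circ=\int_0^tw^\circ$ and $y^\circ=\int_0^tx^\circ$ hold for all $t$, and Lemma \ref{realize} applies. At the chosen times,
\[
\|x^\circ(B_K)\|^2=\frac{q^2}{4T^2\gamma^2}\ge cT^{a_d-2}\ge cK^{-\theta_d}.
\]
The tracking error $16dD/K$ is negligible compared with $K^{-\theta_d/2}$. Hence $f(\bar x_K)-f^*=\frac12\|\bar x_K\|^2\ge cK^{-\theta_d}$. Finally, $f-\ip{b^i}{\cdot}$ and $\frac12\|\cdot-b^i\|^2$ differ by a constant.

(b) Use a sequence $K_1<K_2<\cdots$ of large powers of two, and let $\ell_n=1/(2T)$ for the block of $K_n$. Let $K_n$ grow so fast that $\ell_{n+1}<\ell_n/5$, and that $\ell_{n+1}$ times the length of block $n$ is at most $2^{-n}$. With $\varphi$ from Lemma \ref{ripple}, define
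\[
f(x)=\tfrac12\|x\|^2+\sum_{n\ge1}\ell_n^2\,\varphi(x/\ell_n).
\]
The summands have disjoint supports and Hessians of norm at most $1/2$, and the series converges in $C^1$. So $f$ is $\frac12$-strongly convex and $\frac32$-smooth, and $\nabla f(0)=0$.

If only the $n$-th summand is kept, then (\ref{scaled}) on block $n$ is exactly (\ref{rip}). Construct $w^\circ,x^\circ,y^\circ$ as in (a), using Lemma \ref{ripple} with $q^2=cT$. On block $n$ we have $|x^\circ_1|\le4\ell_n$, so the earlier summands vanish near the path. The later ones change the gradient by at most $\ell_{n+1}$. The error in (i) is therefore at most $\sum_n2^{-n}=1$. Lemma \ref{realize} applies with $d=2$, and for large $n$ it gives
\[
f(\bar x_{K_n})-f^*\ge\tfrac14\|\bar x_{K_n}\|^2\ge c/T\ge cK_n^{-1/2}.\qedhere
\]
\end{proof}

\subsection{A single agent with an inexact oracle}
Classical FW keeps its $\Oh(1/k)$ rate when the LO oracle has additive error $\Oh(1/k)$ \cite[Theorem 1]{jag}. The arguments above give the corresponding rates for dual averaging.

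\begin{cor}\label{inexact}
Let $m=1$, and replace Step 3 by any choice of $w_k\in\Omega$ with gap at most $C'/k$ at $g_k=S_k/B_k$. Then the error is $\Oh(k^{-1/2})$. For $f$ and $\Omega$ as in Theorem \ref{ls}, it is $\Oh(k^{-\theta_r})$ if every $w_k$ is a vertex. For the objectives $f$ and the domains in Theorem \ref{lower}, and a suitable $C'$, there are such choices of vertices for which the lower bounds (a) and (b) hold.
\end{cor}
\begin{proof}
Lemma \ref{interp} does not use Step 3. The chosen $w_k$ has gap $\Oh(k)$ at $S_k$, and hence at $y(t)$ for $t\in\T_k$. This replaces (\ref{near}) in the proofs of the two upper bounds.

For the lower bounds, repeat the rounding in Lemma \ref{realize}, taking $\W_k$ to be the set of vertices with gap at most $M\Lambda k$ at $y^\circ(t)$ for some $t\in\T_k$. Let the oracle return $\omega_k$. Then (\ref{round}) and (\ref{track}) hold. The gap of $\omega_k$ at $g_k$ is thus at most $(M\Lambda+C_1D)k/B_k=\Oh(1/k)$, as required.
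\end{proof}

\end{document}
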